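\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[ruled]{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Mn}{\ensuremath{\mathrm{M}^{\natural}}}
\DeclareMathOperator{\conv}{conv}

\title{Equilibria from Generic Incomes for Indivisible Goods:\\
Perfect Complements and Normal Net Substitutes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Fisher markets with indivisible goods in arbitrarily many copies, where money has no intrinsic value and need not be spent in full. We prove that if the buyers regard the goods as \emph{perfect complements}, then an exact competitive equilibrium exists for all budgets outside finitely many hyperplanes, whatever the number of buyers and goods. Among classes of monotone preferences closed under subdividing the units of the goods, no larger class has this property. For Leontief utilities that count complete tasks, an equilibrium can be computed in polynomial time after an arbitrarily small change of the budgets. With the units held fixed, the existence theorem extends to markets that also contain unit-demand buyers, buyers with matroid rank utilities, and any buyers for whom the goods are \emph{net substitutes} and \emph{normal}.
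\end{abstract}

\section{Introduction}

A Fisher market divides goods by handing each participant a budget of artificial currency and looking for prices at which the purchases add up to the supply. Equal budgets give the \emph{competitive equilibrium from equal incomes} (CEEI), a standard of fair division~\cite{Var74}, and unequal budgets express unequal entitlements. For divisible goods an equilibrium exists in great generality~\cite{AD54}. For indivisible goods it can fail to exist as soon as two equally rich buyers want one object. The basic question is which preferences make the market work.

When money is valuable and utilities are quasi-linear, this question has a classical answer. Gross substitutes guarantee an equilibrium~\cite{KC82}, no larger class does~\cite{GS99}, and complementarities are the usual cause of failure. Br\^anzei, Hosseini, and Miltersen~\cite{BHM15} found that artificial currency behaves differently. With one copy of each good, deciding whether a CEEI exists is NP-hard for additive utilities. For perfect complements, by contrast, a CEEI exists unless there are fewer goods than buyers or two buyers want only the same single good.

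With one copy of each good, a Leontief buyer is single-minded. Br\^anzei, Lv, and Mehta~\cite{BLM16} treated goods with several copies, but their buyers still want just one copy of each good in a fixed set. Neither result covers a buyer who needs the goods in fixed proportions and wants as many complete sets as possible. This is the standard model of a computing cluster with indivisible tasks, for which envy-freeness and its relaxations have been studied~\cite{PPS15,IJP26}.

A separate line of work treats the failures at equal incomes as ties to be broken. Budish~\cite{B11} showed that slightly unequal budgets allow the market to clear approximately, for arbitrary preferences. Nguyen and Vohra~\cite{NV24} bound the clearing error in terms of the departure from substitutability, and lotteries offer another way out~\cite{HZ79,GPZ19}. Babaioff, Nisan, and Talgam-Cohen~\cite{BNT21,BNT19} asked when \emph{generic} budgets guarantee an equilibrium that is both exact and deterministic. They proved this for at most three goods, for lexicographic preferences, and for several classes of markets with two buyers. Segal-Halevi~\cite{SH20} added the case of four goods and three buyers. Generic existence fails for two buyers with general preferences~\cite{BNT19} and for four additive buyers~\cite{SH20}.

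In this paper we show that the phenomenon found in~\cite{BHM15} is an instance of a general existence theorem. Our results allow any number of buyers, goods, and copies.

\begin{itemize}
\item If all the buyers have perfect complements, then an exact equilibrium exists for all budgets outside finitely many hyperplanes (Theorem~\ref{thm:pc}). In particular, an arbitrarily small perturbation of equal incomes brings the clearing error in Budish's approximate CEEI down to zero for these markets.

\item This property characterizes perfect complements, once it is required to hold however finely the goods are subdivided. After a suitable subdivision, a single buyer with any other monotone preference can destroy existence on an open set of budgets (Theorem~\ref{thm:max}).

\item For Leontief utilities that count complete tasks, an equilibrium for budgets arbitrarily close to the given ones can be computed in polynomial time. Compared with a Pareto optimal fractional schedule, at most $m$ buyers lose anything, where $m$ is the number of goods, and each loses less than one task (Theorem~\ref{thm:alg}).

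\item With the units fixed, generic existence holds more widely. It suffices that each buyer either has \emph{nested quotas} or regards the goods as \emph{normal net substitutes} (Theorem~\ref{thm:main}). Thus Leontief, unit-demand, and matroid rank utilities can be mixed in one market.
\end{itemize}

As in~\cite{BHM15}, a buyer in equilibrium may hold copies that do not increase its utility. This is what makes complements tractable, and it also means that an equilibrium need not be Pareto optimal. The proof replaces each jump in a buyer's demand by a path of small steps, along which every bundle costs no more than the next level of utility.

The combination of a fixed point with rounding by discrete convexity goes back to Danilov, Koshevoy, and Murota~\cite{DKM01}. Baldwin, Jagadeesan, Klemperer, and Teytelboym~\cite{BJKT23} identified net substitutability as the relevant condition in the presence of income effects. In both papers money is a divisible good that the agents value. Manjunath and Tamura~\cite{MT26} recently proved generic existence for budget-constrained agents who value money and consume one item each. The final steps of our existence proof share the outline of theirs: ties are removed by linear programming duality, and density is turned into genericity by a polyhedral argument.

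\section{Competitive Equilibrium from Generic Incomes}

A market has buyers $N=\{1,\ldots,n\}$ and goods $M=\{1,\ldots,m\}$, and good $j$ comes in $q_j\geq 1$ indivisible copies. The set of bundles is $X=\{x\in\Z^m : 0\leq x\leq q\}$. We write $x(A)=\sum_{j\in A}x_j$, and $e_j$ is the $j$-th unit vector. Buyer $i$ is described by:
\begin{itemize}
\item A real-valued utility function $u_i$ that is monotone, meaning that $x\leq y$ implies $u_i(x)\leq u_i(y)$. If $u_i$ is given on all of $\Z^m_{\geq 0}$, only its restriction to $X$ is used.
\item A budget $b_i>0$. Money does not enter the utility function.
\end{itemize}
An \emph{allocation} is a tuple of bundles $(x_1,\ldots,x_n)$ with $\sum_i x_i=q$. An allocation and a price vector $p\in\R^m_{\geq 0}$ form a \emph{competitive equilibrium} if, for every buyer $i$,
\begin{equation}\label{eq:ce}
p\cdot x_i\leq b_i,\qquad\text{and}\qquad p\cdot y>b_i\ \text{ for all } y\in X \text{ with } u_i(y)>u_i(x_i).
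\end{equation}
Thus every copy is sold, and all copies of a good have the same price.

We follow~\cite{B11,BLM16,BNT21} in allowing money to remain unspent, whereas~\cite{BHM15} requires the budgets to be exhausted. That requirement is too strong when copies share a price: with one good and two buyers, it forces $b_1/b_2$ to be rational. If copies may be priced separately, then raising one price in each nonempty bundle makes every buyer who receives something spend its whole budget~\cite[Claim 2.2]{BNT21}.

\begin{definition}[Generic Budgets]
A market has an equilibrium \emph{for generic budgets} if there are finitely many nonzero vectors $a\in\Z^n$ such that an equilibrium exists for every $b\in\R^n_{>0}$ that satisfies $a\cdot b\neq 0$ for all of them.
\end{definition}

In such a market an equilibrium exists whenever the budgets are linearly independent over the rationals. It also exists with probability one when the budgets are drawn from any distribution with a density.

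The \emph{upper sets} of a utility function $u$ are the sets $\{y\in X: u(y)\geq u(x)\}$ for $x\in X$. They form a finite chain whose largest member is $X$. Table~\ref{tab:results} lists our results; the classes are defined in the next two sections.

\begin{table}[ht]
\centering
\begin{tabular}{||p{7.6cm}|p{5.2cm}|c||}
\hline\hline
\textbf{Utilities} & \textbf{Equilibrium for generic budgets} & \textbf{Theorem}\\
\hline\hline
Perfect complements & Exists & \ref{thm:pc}\\
\hline
Perfect complements and one buyer with any other monotone utility, after subdivision & Can fail to exist & \ref{thm:max}\\
\hline
Leontief with complete tasks & Found in polynomial time & \ref{thm:alg}\\
\hline
Any mixture of nested quotas and normal net substitutes & Exists & \ref{thm:main}\\
\hline\hline
\end{tabular}
\caption{Results for markets with any number of buyers, goods, and copies.}
\label{tab:results}
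\end{table}

\section{Perfect Complements}

Let $x\wedge y$ denote the coordinatewise minimum of two bundles.

\begin{definition}[Perfect Complements]
A utility function $u$ has \emph{perfect complements} if $u(x\wedge y)=\min\{u(x),u(y)\}$ for all $x,y$.
\end{definition}

Equivalently, each attainable level of utility has a least bundle that attains it. The class contains the Leontief utilities $\min_{j:v_j>0}x_j/v_j$ of~\cite{BHM15}, with any number of copies, and single-minded buyers who need arbitrary quantities. It also contains every function $\min_j f_j(x_j)$ with nondecreasing $f_j$, so the required proportions may vary with the scale of consumption.

\begin{example}
There is one good in three copies, and each of two buyers is satisfied exactly when it holds at least two copies. Any allocation satisfies exactly one buyer, so there is no equilibrium if $b_1=b_2$. If $b_1>b_2$, then any price slightly above $b_2/2$ gives an equilibrium. Buyer $1$ takes two copies, and buyer $2$, who cannot afford two, takes the third.
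\end{example}

\begin{theorem}\label{thm:pc}
Every market in which all the buyers have perfect complements has a competitive equilibrium for generic budgets.
\end{theorem}

This is a special case of Theorem~\ref{thm:main}, whose proof in Section~\ref{sec:subs} uses no result of the present section. Here we establish the converse and the algorithm. The next example shows that a single buyer with two alternatives can break the conclusion.

\begin{example}\label{ex:two}
There are two goods in three copies each. Buyer $0$ is satisfied by three copies of either good, and buyer $j\in\{1,2\}$ by one copy of good $j$. Let $b_0/3<b_1,b_2<b_0/2$. If buyer $0$ holds all of good $j$ in equilibrium, then $p_j>b_j$ and buyer $0$ overspends. Otherwise $3p_1>b_0$ and $3p_2>b_0$, so the supply costs more than $2b_0$, which exceeds all the money in the market. Hence there is no equilibrium.
\end{example}

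Buyer $0$ is a unit-demand buyer whose goods have been cut into thirds. In general, for a utility function $u$ on $\Z^m_{\geq 0}$ and an integer $\ell\geq 1$, define the \emph{subdivision}
\[
u^{[\ell]}(x)=u\bigl(\lfloor x_1/\ell\rfloor,\ldots,\lfloor x_m/\ell\rfloor\bigr).
\]
It describes the same buyer when each unit is sold in $\ell$ pieces and only whole units are useful.

\begin{theorem}\label{thm:max}
For a monotone utility function $u$ on $\Z^m_{\geq 0}$, the following are equivalent:
\begin{itemize}
\item[(a)] $u$ has perfect complements.
\item[(b)] For every $\ell\geq 1$, every market in which one buyer has utility $u^{[\ell]}$ and the others have perfect complements has an equilibrium for generic budgets.
\end{itemize}
Moreover, if (a) fails, then for every sufficiently large $\ell$ there is such a market with no equilibrium on a nonempty open set of budgets. It has at most $m$ other buyers, each of whom wants one copy of one good.
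\end{theorem}

\begin{proof}
$(\implies)$ Rounding down commutes with $\wedge$, so $u^{[\ell]}$ has perfect complements and Theorem~\ref{thm:pc} applies.

$(\impliedby)$ Suppose that (a) fails. By monotonicity there are $x,y$ with $u(x\wedge y)<\min\{u(x),u(y)\}$. Let $U\subseteq\Z^m_{\geq 0}$ consist of the bundles with utility at least $\min\{u(x),u(y)\}$. By Dickson's lemma, $U$ has finitely many minimal elements. Let $R$ be an integer larger than every coordinate of these elements and of $x$ and $y$.

Let $w$ be maximal among the integer vectors in $[0,R]^m$ that satisfy $w\geq x\wedge y$ and $w\notin U$. Put $S=\{j: w_j<R\}$, so that $w+e_j\in U$ for every $j\in S$. Since $w\notin U$, we have $w_j<x_j$ for some $j$ and $w_{j'}<y_{j'}$ for some $j'$. Both goods lie in $S$, and they are distinct because $w\geq x\wedge y$. Thus $|S|\geq 2$.

Let $v=w+\sum_{j\in S}e_j$. Then $v\in U$ and $1\leq v_j\leq R$ for all $j$. Furthermore,
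\begin{equation}\label{eq:spare}
v-e_j\in U\qquad\text{for every } j\in M.
\end{equation}
For $j\in S$ this follows from $|S|\geq 2$. For $j\notin S$, the vector $v$ dominates a minimal element of $U$, whose $j$-th coordinate is less than $R=v_j$.

Fix $\ell\geq 2m^2R$ and let the supply be $q=\ell v$. Buyer $0$ has utility $u^{[\ell]}$. For each $j\in S$ there is a buyer $j$ whose utility is $1$ if it holds a copy of good $j$, and $0$ otherwise. Consider any budgets with
\[
b_0/\ell<b_j<2b_0/\ell\qquad\text{for all } j\in S.
\]
Suppose there is an equilibrium with prices $p$ in which buyer $0$ holds the bundle $z$.

\emph{Case 1}: $\lfloor z/\ell\rfloor\in U$. Then $\lfloor z/\ell\rfloor\leq v$ but $\lfloor z/\ell\rfloor\not\leq w$, so $z_j=q_j$ for some $j\in S$. Buyer $j$ has no copy of its good, and so $p_j>b_j>b_0/\ell$. This gives $p\cdot z\geq \ell p_j>b_0$, a contradiction.

\emph{Case 2}: $\lfloor z/\ell\rfloor\notin U$. By~\eqref{eq:spare}, buyer $0$ strictly prefers $q-\ell e_j$ to $z$. Hence $p\cdot q-\ell p_j>b_0$ for all $j\in M$, and in particular $p\cdot q>b_0$. Since everything is sold, $p\cdot q<(1+2m/\ell)b_0$. It follows that $\ell p_j<2mb_0/\ell$ for all $j$, and therefore
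\[
p\cdot q=\sum_{j\in M}v_j\,\ell p_j<\frac{2m^2R}{\ell}\,b_0\leq b_0 .
\]
This is again a contradiction.
\end{proof}

Consequently, consider any class of monotone utilities that contains the buyers who want one copy of one good, is closed under subdivision, and guarantees equilibrium for generic budgets. Every member of such a class has perfect complements.

We turn to computation, for the model of indivisible tasks~\cite{PPS15,IJP26}.

\begin{definition}[Leontief Utility with Complete Tasks]
Buyer $i$ has a nonzero requirement $d_i\in\Z^m_{\geq 0}$ per task and an integer number $\kappa_i\geq 1$ of tasks. Its utility is
\[
u_i(x)=\min\Bigl\{\kappa_i,\ \min_{j:\,d_{ij}>0}\lfloor x_j/d_{ij}\rfloor\Bigr\}.
\]
\end{definition}

The choice $\kappa_i=1$ gives a single-minded buyer, and $\kappa_i=\max_j q_j$ removes the cap. A \emph{fractional schedule} is a vector $t\in\R^n$ with $0\leq t_i\leq\kappa_i$ and $\sum_i t_id_i\leq q$. Let $L$ be the largest of the numbers $q_j,d_{ij},\kappa_i$, and put $C=m!\,L^{2m}$. We call $b$ \emph{$C$-generic} if $a\cdot b\neq 0$ for every nonzero $a\in\Z^n$ with $\|a\|_\infty\leq C$.

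\begin{theorem}\label{thm:alg}
Consider markets with Leontief utilities with complete tasks and rational budgets $b$, where all numbers are written in binary.
\begin{itemize}
\item[(a)] If $b$ is $C$-generic, then a competitive equilibrium can be computed in polynomial time. Its utilities are $u_i(x_i)=\lfloor t_i\rfloor$, where $t$ is Pareto optimal among fractional schedules and has at most $m$ non-integer coordinates.
\item[(b)] Given any $b$ and a rational $\epsilon>0$, one can compute in polynomial time a $C$-generic vector $b'$ with $b_i\leq b'_i\leq b_i+\epsilon$ for all $i$.
\end{itemize}
\end{theorem}

Let $H$ be the continuous concave function on $[0,\infty)$ with $H(0)=0$ and slope $1/k$ on $[k-1,k]$ for each integer $k\geq 1$. The algorithm starts from the program
\begin{equation}\label{eq:prog}
\text{maximize}\quad \sum_{i\in N}b_iH(t_i)\quad\text{over all fractional schedules } t.
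\end{equation}
This is the Eisenberg--Gale program~\cite{EG59} with harmonic numbers in place of logarithms. For one good and unit requirements, it is the objective behind D'Hondt apportionment. The program is piecewise linear. By linear programming duality, a fractional schedule $t$ is optimal if and only if some $p\geq 0$ satisfies
\begin{equation}\label{eq:kkt}
\begin{aligned}
p\cdot\Bigl(q-\sum_i t_id_i\Bigr)&=0,\\
\lceil t_i\rceil\; p\cdot d_i&\leq b_i &&\text{for all } i,\\
(\lfloor t_i\rfloor+1)\; p\cdot d_i&\geq b_i &&\text{for all } i \text{ with } t_i<\kappa_i .
\end{aligned}
\end{equation}

\begin{algorithm}[ht]
\caption{\textsc{Task-Equilibrium}}
\label{alg:task}
\begin{algorithmic}[1]
\State Compute an optimal solution $t$ of~\eqref{eq:prog} and prices $p\geq 0$ satisfying~\eqref{eq:kkt}.
\State $J\gets\{j:p_j>0\}$, \ $F\gets\{i:t_i\notin\Z\}$.
\State Find an injective map $\sigma:F\to J$ with $d_{i,\sigma(i)}>0$ for all $i\in F$.
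\State $x_i\gets\lfloor t_i\rfloor d_i$ for all $i\in N$.
\State For each $j\in J$, distribute the remaining copies of $j$ among $F$. Buyer $i$ gets at most $d_{ij}$ of them, and at most $d_{ij}-1$ if $\sigma(i)=j$.
\State Give the remaining copies of the goods outside $J$ to buyer $1$.
\State Maximize $\eta$ subject to $\eta\leq 1$, $p'\geq 0$, $p'\cdot x_i\leq b_i$ for all $i$, and $(\lfloor t_i\rfloor+1)\,p'\cdot d_i\geq b_i+\eta$ whenever $t_i<\kappa_i$.
\State \textbf{return} $(x,p')$
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
For (a), we analyze Algorithm~\ref{alg:task}.

\textsc{Solving the program.} The objective may have exponentially many pieces, so we apply the ellipsoid method to the polytope $O$ of optimal schedules. The objective is linear on each unit cube of the integer grid. Hence every vertex of $O$ is a vertex of the intersection of such a cube with the polytope of fractional schedules, and has polynomial encoding length.

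Given a rational point $t$, we first test feasibility and return a violated constraint if there is one. Otherwise we test optimality by solving the linear system~\eqref{eq:kkt} in $p\geq 0$. If $t$ is not optimal, let $\gamma_i=b_i/(\lfloor t_i\rfloor+1)$. This is a supergradient of the objective at $t$, so $\gamma\cdot t^*>\gamma\cdot t$ for every $t^*\in O$. We thus have a polynomial-time separation oracle for $O$. For a polytope whose vertices have polynomial encoding length, such an oracle suffices to find a point in polynomial time~\cite[Lemma 6.2.4 and Theorem 6.4.9]{GLS88}. The other steps use bipartite matching, arithmetic, and linear programming.

\textsc{Few buyers are tight.} Let $W$ be the set of buyers $i$ such that $k_i\,p\cdot d_i=b_i$ for some integer $1\leq k_i\leq\kappa_i$. By~\eqref{eq:kkt}, $F\subseteq W$. We claim that the restrictions to $J$ of the vectors $d_i$, $i\in W$, are linearly independent.

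If not, take a minimal dependent subset $I$, so that $|I|\leq m+1$. Cramer's rule gives a dependence with nonzero integer coefficients $|\alpha_i|\leq m!\,L^m$. Taking the inner product with $p$ yields $\sum_{i\in I}\alpha_ib_i/k_i=0$. After multiplication by $\prod_{i\in I}k_i$, this is an integer relation among the budgets with coefficients at most $C$ in absolute value, which is impossible.

In particular $|F|\leq m$, and the matrix $(d_{ij})_{i\in F,j\in J}$ has a nonsingular square submatrix of order $|F|$. A nonzero term of its determinant shows that $\sigma$ exists.

\textsc{All copies are allocated.} Let $j\in J$. By~\eqref{eq:kkt}, the number of copies left after line 4 is $\sum_{i\in F}(t_i-\lfloor t_i\rfloor)d_{ij}$. If this integer is positive, it is at most $\sum_{i\in F}d_{ij}-1$. At most one buyer has $\sigma(i)=j$, so line 5 can be carried out.

\textsc{Supporting prices exist.} Define
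\[
Z=\{i: t_i<\kappa_i \text{ and } (\lfloor t_i\rfloor+1)\,p\cdot d_i=b_i\},
\]
so that $F\subseteq Z\subseteq W$. By linear independence there is a vector $r$, supported on $J$, with $r\cdot d_i=1$ for $i\in Z$ and $r\cdot d_i=0$ for $i\in W\setminus Z$. For small $\delta>0$, the prices $p+\delta r$ are nonnegative. We check that they satisfy the constraints of line 7 with some $\eta>0$.
\begin{itemize}
\item Let $i\in Z$. Then $p\cdot x_i\leq b_i-p_{\sigma(i)}$ if $i\in F$, and $p\cdot x_i=b_i-p\cdot d_i$ otherwise. In both cases $p\cdot x_i<b_i$, so $x_i$ stays affordable. The cost of $\lfloor t_i\rfloor+1$ tasks rises above $b_i$.
\item Let $i\in W\setminus Z$. The bundle $x_i$ agrees with $t_id_i$ on $J$, and the cost of a task does not change. Thus $x_i$ stays affordable. If $t_i<\kappa_i$, then $t_i+1$ tasks cost more than $b_i$, because $i\notin Z$.
\item Let $i\notin W$. Again $x_i$ agrees with $t_id_i$ on $J$. The inequalities for $i$ in~\eqref{eq:kkt} are strict, so they survive a small change of prices.
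\end{itemize}
Hence line 7 finds prices with $\eta>0$. At these prices each buyer can afford its bundle and cannot afford utility above $\lfloor t_i\rfloor$, so the output is an equilibrium with $u_i(x_i)=\lfloor t_i\rfloor$. The schedule $t$ is Pareto optimal because the objective of~\eqref{eq:prog} is strictly increasing.

For (b), let $B$ be a common denominator of the budgets, let $\rho=\min\{\epsilon,1/(nCB)\}$, and put $b'_i=b_i+\rho(2C+1)^{-i}$. Suppose $a\cdot b'=0$ for an integer vector $a$ with $\|a\|_\infty\leq C$. Then $|a\cdot b|<1/B$, so $a\cdot b=0$ and $\sum_i a_i(2C+1)^{-i}=0$. The first nonzero term of this sum would outweigh all the later ones, so $a=0$.
\end{proof}

\begin{example}
There are three goods in three copies each, and three buyers with budgets close to $1$ and $\kappa_i=3$. A task of buyer $i$ needs one copy of each good other than $i$. The program gives $t=(3/2,3/2,3/2)$ and prices close to $1/4$. Each buyer receives one complete task and one further copy. At prices $(0.3,0.3,0.3)$ this bundle costs $0.9$, while two tasks cost $1.2$, so the market is in equilibrium.
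\end{example}

\section{Complements and Substitutes Together}\label{sec:subs}

Theorem~\ref{thm:max} leaves room for substitution that takes place one copy at a time. We now define two classes that allow it and prove the general existence theorem.

A family of sets is \emph{laminar} if any two of its members are disjoint or one contains the other.

\begin{definition}[Nested Quotas]
A utility function has \emph{nested quotas} if there is a laminar family $\mathcal{L}$ of sets of goods such that every upper set has the form $\{x\in X: x(A)\geq r_A \text{ for all } A\in\mathcal{L}\}$.
\end{definition}

Perfect complements are the case in which $\mathcal{L}$ consists of singletons. Unit-demand utilities arise from the chain formed by the buyer's best good, best two goods, and so on. Every function $\min_{A\in\mathcal{L}}f_A(x(A))$ with nondecreasing $f_A$ has nested quotas. An example is a buyer who counts complete tasks, where a task needs eight processors and four accelerators, at least one of the newest model.

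For the second class we need a notion from discrete convex analysis~\cite{Mur03}. Let $V$ be a function from integer vectors to $\R\cup\{-\infty\}$ whose \emph{domain} $\{x:V(x)>-\infty\}$ is finite and nonempty, and put $e_0=0$. Then $V$ is \emph{\Mn-concave} if, for all $x,y$ in the domain and all $j$ with $x_j>y_j$, there is an index $j'$ with $j'=0$ or $x_{j'}<y_{j'}$ such that
\[
V(x)+V(y)\leq V(x-e_j+e_{j'})+V(y+e_j-e_{j'}).
\]
This is the multi-copy form of the gross substitutes condition. A set is \emph{\Mn-convex} if the function equal to $0$ on it and $-\infty$ elsewhere is \Mn-concave. We use four standard facts; see~\cite[Chapters 4 and 6]{Mur03} and~\cite[Chapters 44, 46, and 49]{Sch03}.

\begin{itemize}
\item[(F1)] If $V$ is \Mn-concave, $\lambda\geq 0$, and $p\in\R^m$, then the maximizers of $\lambda V(x)-p\cdot x$ over the domain of $V$ form an \Mn-convex set.
\item[(F2)] If $D_1,\ldots,D_n$ are \Mn-convex, then every integer point of $\sum_i\conv D_i$ belongs to $\sum_i D_i$.
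\item[(F3)] If $\mathcal{L}$ is laminar and each $h_A:\Z\to\R\cup\{-\infty\}$ is concave, then the restriction of $\sum_{A\in\mathcal{L}}h_A(x(A))$ to $X$ is \Mn-concave, provided its domain is nonempty.
\item[(F4)] Let $g$ be an integer-valued supermodular set function with $g(\emptyset)=0$. The integer points of an integral box that satisfy $x(A)\geq g(A)$ for all $A$ form an \Mn-convex set, if there are any. Conversely, let $U\subseteq X$ be \Mn-convex and upward closed in $X$. Then $g(A)=\min_{x\in U}x(A)$ is supermodular and $U=\{x\in X:x(A)\geq g(A)\text{ for all }A\}$. At positive, pairwise distinct prices, $U$ has a unique cheapest bundle $x$. It satisfies $x(A)=g(A)$ whenever $A$ is the set of the $k$ most expensive goods for some $k$.
\end{itemize}

\begin{definition}[Normal Net Substitutes]
A utility function has \emph{net substitutes} if all its upper sets are \Mn-convex. It is in addition \emph{normal} if, at any positive and pairwise distinct prices, the cheapest bundle that attains a given utility is coordinatewise nondecreasing in that utility.
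\end{definition}

The first condition says that a buyer who minimizes the cost of a fixed utility treats the copies as substitutes. It adapts the net substitutes condition of~\cite{BJKT23} to money that is not consumed. The second condition says that no good is inferior.

For an example, suppose that there is one copy of each good and that the goods are split into disjoint groups, each carrying a matroid. Let the utility be the minimum over the groups of a nondecreasing function of the rank held in that group. Each upper set is a product of the families of spanning sets of truncated matroids, and so is \Mn-convex. Its cheapest bundle consists of the first few choices of the greedy algorithm in each group, so the utility is normal. Matroid rank utilities are the case of one group.

\begin{theorem}\label{thm:main}
Suppose that each buyer has either nested quotas or normal net substitutes. Then the market has a competitive equilibrium for generic budgets. The laminar families of different buyers need not be related.
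\end{theorem}

The proof uses only one property of the two classes. Call a utility function \emph{tiered} if its upper sets can be listed as $X=U^0\supsetneq U^1\supsetneq\cdots\supsetneq U^K$ so that the following holds for each $k<K$: there is a nondecreasing \Mn-concave function $V^k$ on $X$ with domain $U^k$ that is zero on $U^{k+1}$ and negative elsewhere. The function $V^k$ measures progress toward the next level. It is a device of the proof, since the buyer is indifferent to partial progress.

\begin{lemma}\label{lem:tier}
Utility functions with nested quotas or normal net substitutes are tiered.
\end{lemma}

\begin{proof}
Let $U\supsetneq U'$ be consecutive upper sets, and put $g(A)=\min_{x\in U}x(A)$ and $g'(A)=\min_{x\in U'}x(A)$. Note that $g\leq g'$.

For nested quotas, $U$ and $U'$ are described by the quotas $g(A)$ and $g'(A)$ for $A\in\mathcal{L}$. Let $h_A(s)=\min\{0,s-g'(A)\}$ for $s\geq g(A)$, and $h_A(s)=-\infty$ otherwise. By (F3), the function $V(x)=\sum_{A\in\mathcal{L}}h_A(x(A))$ has the required properties.

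For normal net substitutes, take a set $A$ and a good $j\notin A$. Choose distinct positive prices at which the goods in $A$ are the most expensive and $j$ comes next. By (F4) and normality,
\begin{equation}\label{eq:normal}
g(A\cup\{j\})-g(A)\leq g'(A\cup\{j\})-g'(A).
\end{equation}
Add an element $*$ to $M$, and define $G(A)=g(A)$ and $G(A\cup\{*\})=g'(A)$ for $A\subseteq M$. Supermodularity can be checked on pairs of added elements. For two goods it follows from the supermodularity of $g$ and $g'$, and for a good together with $*$ it is~\eqref{eq:normal}. By (F4), the set
\[
Y=\bigl\{(x,s)\in X\times\{0,\ldots,q(M)\} : x(A)\geq g(A),\ x(A)+s\geq g'(A)\text{ for all }A\subseteq M\bigr\}
\]
is \Mn-convex. Define $V(x)=\max\{-s:(x,s)\in Y\}$. This function is nondecreasing and nonpositive, has domain $U$, and vanishes exactly on $U'$. To see that it is \Mn-concave, apply the exchange property of $Y$ to $(x,-V(x))$ and $(y,-V(y))$. An exchange preserves the sum of the two last coordinates, and an exchange with $*$ counts as $j'=0$.
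\end{proof}

From now on we assume that all utilities are tiered. Fix any budgets $b\in\R^n_{>0}$ and a number $P>\max_ib_i$. We first describe the behavior of a single buyer, omitting the index $i$ from everything except its budget.

Let $c^k(p)=\min_{x\in U^k}p\cdot x$ be the cost of level $k$, so that $0=c^0\leq c^1\leq\cdots\leq c^K$. Put $U^{K+1}=\emptyset$ and $c^{K+1}=\infty$. Let $V^K$ equal $0$ on $U^K$ and $-\infty$ elsewhere. This function is nondecreasing, and it is \Mn-concave by (F1), or by (F3) if $K=0$. Choose $\Lambda>0$ so that
\[
\Lambda V^k(x)<-P\,q(M)\qquad\text{for all } k<K \text{ and } x\in U^k\setminus U^{k+1}.
\]
For $p\in[0,P]^m$ and $\tau\in[0,K]$, write $k=\lfloor\tau\rfloor$ and define
\begin{equation}\label{eq:D}
D(p,\tau)=\operatorname*{arg\,max}_{x\in U^k}\ \bigl\{(\tau-k)\Lambda V^k(x)-p\cdot x\bigr\}.
\end{equation}
For an integer $k$, the set $D(p,k)$ consists of the cheapest bundles in $U^k$. As $\tau$ goes from $k$ to $k+1$, the buyer moves from these to the cheapest bundles in $U^{k+1}$. The budget determines which values of $\tau$ are allowed. Let $T(p)=[\alpha(p),\beta(p)]$, where
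\[
\alpha(p)=\bigl|\{1\leq k\leq K:c^k(p)<b_i\}\bigr|,\qquad
\beta(p)=\bigl|\{1\leq k\leq K:c^k(p)\leq b_i\}\bigr| .
\]

\begin{lemma}\label{lem:path}
The following hold for prices $p\in[0,P]^m$.
\begin{itemize}
\item[(a)] The set $D(p,\tau)$ is \Mn-convex. If $p_j=0$, it is closed under raising coordinate $j$ to $q_j$.
\item[(b)] The correspondences $T$ and $\conv D$ have nonempty convex values and closed graphs.
\item[(c)] If $\tau\in T(p)$, $k=\lfloor\tau\rfloor$, and $x\in D(p,\tau)$, then $p\cdot x\leq b_i\leq c^{k+1}(p)$.
\item[(d)] If in addition $y\in U^{k+1}$ and $p\cdot y\leq p\cdot x$, then $p\cdot y=p\cdot x$, $k+1\in T(p)$, and $y$ belongs to both $D(p,\tau)$ and $D(p,k+1)$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) follows from (F1) and the monotonicity of $V^k$.

For (b), the costs $c^k$ are continuous, so $T(p')\subseteq T(p)$ for all $p'$ near $p$. Hence $T$ has a closed graph. Now fix $k<K$ and evaluate the right side of~\eqref{eq:D} at $\tau=k+1$. By the choice of $\Lambda$, the maximizers are the cheapest bundles of $U^{k+1}$, which form $D(p,k+1)$. Thus on the closed set $[0,P]^m\times[k,k+1]$, the set $D$ consists of the maximizers of a continuous function over a fixed finite set. It follows that $D$ has a closed graph; this is also clear when $K=0$. Since $X$ is finite, $\conv D$ has a closed graph as well.

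For (c), the inequality $k\geq\alpha(p)$ gives $c^{k+1}(p)\geq b_i$. If $\tau=k$, then $k\leq\beta(p)$, and so $p\cdot x=c^k(p)\leq b_i$. If $\tau>k$, then $k+1\leq\beta(p)$, and so $c^{k+1}(p)\leq b_i$. Comparing $x$ in~\eqref{eq:D} with a cheapest bundle of $U^{k+1}$ gives
\[
p\cdot x\leq c^{k+1}(p)+(\tau-k)\Lambda V^k(x)\leq b_i .
\]

For (d), we have $c^{k+1}(p)\leq p\cdot y\leq p\cdot x\leq b_i\leq c^{k+1}(p)$, so equality holds throughout. Therefore $y\in D(p,k+1)$ and $\alpha(p)\leq k+1\leq\beta(p)$. Finally, $y$ costs the same as $x$ and $V^k(y)=0\geq V^k(x)$, so $y\in D(p,\tau)$.
\end{proof}

We restore the buyers' indices. Let $p\in[0,P]^m$, $\tau=(\tau_1,\ldots,\tau_n)$, and $z=(z_1,\ldots,z_n)$. The triple $(p,\tau,z)$ is \emph{balanced} if $\tau_i\in T_i(p)$ and $z_i\in\conv D_i(p,\tau_i)$ for all $i$, and
\[
\sum_i z_i\leq q,\qquad p\cdot\sum_i z_i=p\cdot q .
\]

\begin{lemma}\label{lem:bal}
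A balanced triple exists. For every balanced triple $(p,\tau,z)$, there is an allocation $x$ with $x_i\in D_i(p,\tau_i)$ for all $i$.
\end{lemma}

\begin{proof}
Consider the compact convex set $[0,P]^m\times\prod_i[0,K_i]\times(\conv X)^n$. Map each point $(p,\tau,z)$ to the set of all $(p',\tau',z')$ such that
\[
p'\in\operatorname*{arg\,max}_{\pi\in[0,P]^m}\ \pi\cdot\Bigl(\sum_i z_i-q\Bigr),\qquad
\tau'_i\in T_i(p),\qquad z'_i\in\conv D_i(p,\tau_i).
\]
By Lemma~\ref{lem:path}(b), Kakutani's theorem gives a fixed point $(p,\tau,z)$.

If $\sum_i z_{ij}>q_j$, then $p_j=P$, which exceeds every budget. By Lemma~\ref{lem:path}(c), no bundle in any $D_i(p,\tau_i)$ then contains good $j$, a contradiction. If $\sum_i z_{ij}<q_j$, then $p_j=0$. Hence the fixed point is balanced.

Now take any balanced triple. For each good $j$ with $\sum_i z_{ij}<q_j$, increase $z_{1j}$ until equality holds. These goods have price zero, so $z_1$ stays in $\conv D_1(p,\tau_1)$ by Lemma~\ref{lem:path}(a). Thus $q\in\sum_i\conv D_i(p,\tau_i)$, and (F2) provides the allocation.
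\end{proof}

This allocation clears the market, and no buyer has a better bundle that costs less than its budget. However, a better bundle may cost exactly as much as the one the buyer holds, and no change of budgets alone can repair that. The next lemma removes all such ties at once.

Among all balanced triples, choose one that maximizes $\sum_i\lfloor\tau_i\rfloor$. Put $k_i=\lfloor\tau_i\rfloor$, and let $x$ be an allocation given by Lemma~\ref{lem:bal}. A \emph{tie} is a pair $(i,y)$ with $y\in U_i^{k_i+1}$ and $p\cdot y\leq p\cdot x_i$.

\begin{lemma}\label{lem:tie}
There is a vector $r\geq 0$ such that $r\cdot y>r\cdot x_i$ for every tie $(i,y)$.
\end{lemma}

\begin{proof}
Suppose not. By Farkas' lemma there are weights $\mu_{iy}\geq 0$ on the ties, not all zero, such that
\[
\sum_{(i,y)}\mu_{iy}(y-x_i)\leq 0 .
\]
Scale the weights so that $\max_i\sum_y\mu_{iy}=1$, and let $h$ be a buyer who attains the maximum. Define
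\[
z'_i=x_i+\sum_y\mu_{iy}(y-x_i).
\]
By Lemma~\ref{lem:path}(d), $z'_i\in\conv D_i(p,\tau_i)$ and $p\cdot z'_i=p\cdot x_i$ for all $i$. Thus $\sum_i z'_i\leq q$ and $p\cdot\sum_i z'_i=p\cdot q$.

For buyer $h$ we have $z'_h=\sum_y\mu_{hy}\,y$. Again by Lemma~\ref{lem:path}(d), this point lies in $\conv D_h(p,k_h+1)$, and $k_h+1\in T_h(p)$. Replacing $z$ by $z'$ and $\tau_h$ by $k_h+1$ therefore gives a balanced triple with a larger value of $\sum_i\lfloor\tau_i\rfloor$. This contradicts our choice.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:tier}, all utilities are tiered. Take $b$, $p$, $x$, $k_i$, and $r$ as above.

\textsc{Nearby budgets admit an equilibrium.} Let $0<\epsilon<\min_i b_i$, and let $p'=p+\delta r$. For sufficiently small $\delta>0$ and every buyer $i$,
\[
p'\cdot x_i\leq b_i+\epsilon\qquad\text{and}\qquad p'\cdot x_i<c_i^{k_i+1}(p').
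\]
The first inequality follows from Lemma~\ref{lem:path}(c). For the second, consider any $y\in U_i^{k_i+1}$. If $(i,y)$ is not a tie, then $p\cdot y>p\cdot x_i$, and this persists for small $\delta$. If it is a tie, then $p\cdot y=p\cdot x_i$ and Lemma~\ref{lem:tie} applies. Since $r\geq 0$, we also have $c_i^{k_i+1}(p')\geq c_i^{k_i+1}(p)\geq b_i$.

Set $b'_i=\max\{p'\cdot x_i,\ b_i-\epsilon\}$. Then $b'_i>0$, $|b'_i-b_i|\leq\epsilon$, and
\[
p'\cdot x_i\leq b'_i<c_i^{k_i+1}(p').
\]
Because $x_i\in U_i^{k_i}$, every bundle that buyer $i$ strictly prefers to $x_i$ lies in $U_i^{k_i+1}$. Hence $(x,p')$ is an equilibrium for $b'$. As $b$ and $\epsilon$ were arbitrary, the budgets that admit an equilibrium are dense in $\R^n_{>0}$.

\textsc{Generic budgets admit an equilibrium.} For a fixed allocation, the conditions~\eqref{eq:ce} and $p\geq 0$ are finitely many homogeneous linear inequalities in $(p,b)$, weak or strict, with integer coefficients. Fourier--Motzkin elimination of $p$ gives a system of the same kind in $b$ alone. It holds exactly when some prices support the allocation.

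There are finitely many allocations, so only finitely many nonzero linear forms $a\cdot b$ occur in these systems. Suppose that none of them vanishes at $b$. Then their signs are constant on a neighborhood of $b$. This neighborhood contains a vector $b'$ that satisfies the system of some allocation, and so $b$ satisfies the same system.
\end{proof}

We leave two questions open. We do not know whether net substitutes alone, without normality or nested quotas, guarantee an equilibrium for generic budgets. We also do not know whether the algorithm of Theorem~\ref{thm:alg} extends from complete tasks to the unrounded Leontief utilities $\min_j x_j/v_j$ with many copies, for which our existence proof relies on a fixed point.

\begin{thebibliography}{99}

\bibitem{AD54} K. J. Arrow and G. Debreu. Existence of an equilibrium for a competitive economy. \emph{Econometrica}, 22, 1954.

\bibitem{BNT21} M. Babaioff, N. Nisan, and I. Talgam-Cohen. Competitive equilibrium with indivisible goods and generic budgets. \emph{Mathematics of Operations Research}, 46, 2021. arXiv:1703.08150.

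\bibitem{BNT19} M. Babaioff, N. Nisan, and I. Talgam-Cohen. Competitive equilibrium with generic budgets: Beyond additive. arXiv:1911.09992, 2019.

\bibitem{BJKT23} E. Baldwin, R. Jagadeesan, P. Klemperer, and A. Teytelboym. The equilibrium existence duality. \emph{Journal of Political Economy}, 131, 2023. Earlier version with O. Edhan: arXiv:2006.16939.

\bibitem{BHM15} S. Br\^anzei, H. Hosseini, and P. B. Miltersen. Characterization and computation of equilibria for indivisible goods. In \emph{SAGT}, 2015. arXiv:1503.06855.

\bibitem{BLM16} S. Br\^anzei, Y. Lv, and R. Mehta. To give or not to give: Fair division for single minded valuations. In \emph{IJCAI}, 2016. arXiv:1602.09088.

\bibitem{B11} E. Budish. The combinatorial assignment problem: Approximate competitive equilibrium from equal incomes. \emph{Journal of Political Economy}, 119, 2011.

\bibitem{DKM01} V. Danilov, G. Koshevoy, and K. Murota. Discrete convexity and equilibria in economies with indivisible goods and money. \emph{Mathematical Social Sciences}, 41, 2001.

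\bibitem{EG59} E. Eisenberg and D. Gale. Consensus of subjective probabilities: The pari-mutuel method. \emph{Annals of Mathematical Statistics}, 30, 1959.

\bibitem{GLS88} M. Gr\"otschel, L. Lov\'asz, and A. Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

\bibitem{GPZ19} F. Gul, W. Pesendorfer, and M. Zhang. Market design and Walrasian equilibrium. Working paper, Princeton University, 2019.

\bibitem{GS99} F. Gul and E. Stacchetti. Walrasian equilibrium with gross substitutes. \emph{Journal of Economic Theory}, 87, 1999.

\bibitem{HZ79} A. Hylland and R. Zeckhauser. The efficient allocation of individuals to positions. \emph{Journal of Political Economy}, 87, 1979.

\bibitem{IJP26} T. Inamdar, P. Jain, and P. Pandey. Envy-free allocation of indivisible goods under Leontief preferences. arXiv:2609.28308, 2026.

\bibitem{KC82} A. S. Kelso and V. P. Crawford. Job matching, coalition formation, and gross substitutes. \emph{Econometrica}, 50, 1982.

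\bibitem{MT26} V. Manjunath and Y. Tamura. Indivisibilities and budget constraints: Generic existence of competitive equilibrium, and lessons along the way. arXiv:2612.28499, 2026.

\bibitem{Mur03} K. Murota. \emph{Discrete Convex Analysis}. SIAM, 2003.

\bibitem{NV24} T. Nguyen and R. Vohra. (Near-)substitute preferences and equilibria with indivisibilities. \emph{Journal of Political Economy}, 132, 2024.

\bibitem{PPS15} D. C. Parkes, A. D. Procaccia, and N. Shah. Beyond dominant resource fairness: Extensions, limitations, and indivisibilities. \emph{ACM Transactions on Economics and Computation}, 3, 2015.

\bibitem{Sch03} A. Schrijver. \emph{Combinatorial Optimization: Polyhedra and Efficiency}. Springer, 2003.

\bibitem{SH20} E. Segal-Halevi. Competitive equilibrium for almost all incomes: Existence and fairness. \emph{Autonomous Agents and Multi-Agent Systems}, 34, 2020. arXiv:1705.04212.

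\bibitem{Var74} H. R. Varian. Equity, envy, and efficiency. \emph{Journal of Economic Theory}, 9, 1974.

\end{thebibliography}

\end{document}
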